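\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent{\it Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\CN}{\mathcal{C}_N}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{{\bf The Second-Order Cost of Sample Reuse, with the Sharp Exponent for Congruent Hyper-Spheres}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse provides $N$ independent uniform experiments for each of several sets while performing few distinct experiments. The expected number performed is at least $NS$, where $S$ is the integral of the largest of the uniform densities. Nested sets attain this bound. We prove that for every fixed finite family of sets the optimal cost is $NS+\kappa\sqrt N+O(1)$, and that $\kappa=0$ exactly when a certain partial matrix has a positive semidefinite completion. Every finite family of hyper-spheres, with arbitrary centers and radii, has $\kappa=0$.

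For translates of a convex body in $\R^d$, $d\ge2$, we obtain a dichotomy that is independent of the number of sets. If the body satisfies Tur\'an's inequality for positive definite functions, the excess over $NS$ is at most $S N^{1/2-1/(2d)}$, up to a logarithmic factor and a constant depending on the body. Otherwise some family of translates has an excess of order $\sqrt N$. Hyper-spheres belong to the first class, and for them the exponent $1/2-1/(2d)$ is sharp.
\end{abstract}

\section{Introduction}

Probabilistic robustness analysis estimates the proportion of an uncertainty set on which a requirement holds. One draws $N$ independent uniform points from the set and performs an experiment, such as a stability test or a simulation, at each point. Usually many sets must be examined. The experiments are the expensive part, and an experiment at a point that lies in several sets may serve all of them.

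Chen, Aravena and Zhou \cite{CAZ}, extending \cite{CZA}, showed how effective this reuse is for a nested chain. If the volumes are $v_1\le\dots\le v_m$, their scheme performs on average $N(m-\sum_{i<m}v_i/v_{i+1})$ experiments. This is at most $N(1+\ln(v_m/v_1))$, however long the chain. But the sets cease to be nested as soon as the nominal point is allowed to move. The purpose of this paper is to find what is then lost by the best possible scheme.

A lower bound is classical in the integration of sample surveys \cite{Key,MP}. Each region must receive at least as many experiments as its most demanding set requires, and this gives a cost of at least $NS$, with $S$ defined in (\ref{S}) below. Makur and Singh \cite{MS} give a condition under which the bound is attained for $N=1$. The standard scheme for general families lets each set take its first $N$ points from one common random stream. For a fixed family it is optimal to first order. However, it already wastes order $\sqrt N$ experiments on two partly overlapping sets of equal volume, because their stopping times differ by that order. Sun and Li \cite{SL}, working with finite populations, quantify this loss and remove it for two partitions into bins of equal size. They also reduce the general problem to a coupling of cell counts.

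We obtain three results. First, we determine the optimal cost of any fixed finite family up to a bounded term, and show that a semidefinite condition decides whether the loss of order $\sqrt N$ can be avoided. The passage from many independent trials to a semidefinite condition has a precedent in macroscopic locality and noncontextuality in quantum theory \cite{NW,HS}.

Second, for translates of a convex body we identify this condition with a classical extremal problem of Tur\'an (see \cite{KR,KLM}). When it holds, we construct a scheme whose loss is smaller than $\sqrt N$ by a power of $N$, uniformly in the number of sets. By a theorem of Siegel \cite{Sie}, this applies to hyper-spheres, by which we mean closed Euclidean balls.

Third, we show that for hyper-spheres no scheme does better, apart from logarithmic factors. The exponent is the one familiar from geometric discrepancy \cite{Beck}. Here it is reached by a point set from which every hyper-sphere of the family takes an exactly independent sample.

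\section{Second-Order Bounds of Complexity}

Let $\B_1,\dots,\B_m\subset\R^d$ be measurable sets with volumes $0<v_i<\infty$. A {\it scheme} is a random array $(X_{i,j})$, $1\le i\le m$, $1\le j\le N$, whose $i$th row consists of independent points uniform on $\B_i$. The rows may depend on one another in any way. Let $H$ be the set of distinct points in the array, so that $\n=|H|$ is the number of experiments. Define
\begin{equation}\label{S}
\CN=\inf_{\text{schemes}}\E[\n],\qquad s(x)=\max_i\frac{\one_{\B_i}(x)}{v_i},\qquad S=\int s(x)\,dx .
\end{equation}
The number $S$ is known as the Shtarkov sum. We call $\CN-NS\ge0$ the {\it waste}. For a nested chain $S=m-\sum_{i<m}v_i/v_{i+1}$, so the scheme of \cite{CAZ} has no waste.

An {\it atom} is a cell of the Venn diagram of the family that has positive volume and lies in the union. For an atom $A$, let $I(A)$ be the set of indices of the sets of least volume among those containing $A$. Put $p_A=\vol(A)/v_i$ for $i\in I(A)$, so that $S=\sum_Ap_A$. Write $A\sim A'$ if $I(A)\cap I(A')\ne\emptyset$. Let $G^i=(G^i_A)_{A\subset\B_i}$ be a centered Gaussian vector with the covariance of $(\one_A(X))_{A\subset\B_i}$, where $X$ is uniform on $\B_i$. Set
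\[
\kappa=\min\ \E\Big[\sum_A\max_{i\in I(A)}G^i_A\Big],
\]
where the minimum is over all couplings of $G^1,\dots,G^m$, jointly Gaussian or not. It is attained, by tightness and uniform integrability.

\begin{theorem}\label{finite}
For every finite family of sets,
\[
\boxed{\ \CN=NS+\kappa\sqrt N+O(1)\ }
\]
where the bounded term depends on the family. Moreover, $\kappa=0$ if and only if there is a positive semidefinite matrix $\Gamma$, indexed by the atoms, such that
\begin{equation}\label{sdp}
\Gamma_{AA'}=p_A\one_{\{A=A'\}}-p_Ap_{A'}\qquad\text{whenever }A\sim A'.
\end{equation}
\end{theorem}

We call a convex body $K\subset\R^d$ a {\it Tur\'an body} if
\begin{equation}\label{turan}
\int f\le\vol(K)\,f(0)
\end{equation}
for every continuous real positive definite function $f$ that vanishes outside $K-K$. The property is affine invariant. For $K=-K$ it says that $2K$ is a Tur\'an domain in the sense of \cite{KR}. Ellipsoids are Tur\'an bodies \cite{Sie,Gor,KR}. So are convex bodies that tile by translation \cite{AB,KR}, and products of Tur\'an bodies \cite{KLM}.

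\begin{theorem}\label{main}
Let $K\subset\R^d$, $d\ge2$, be a convex body.

{\rm (a)} If $K$ is a Tur\'an body, there is a constant $C_K$ such that, for every $N\ge2$ and every finite family of translates of $K$,
\[
\boxed{\ \CN\le S\left(N+C_K\,N^{\frac12-\frac1{2d}}(\ln N)^{5/4}\right).\ }
\]

{\rm (b)} If $K$ is not a Tur\'an body, some finite family of translates of $K$ has $\kappa>0$.
\end{theorem}

\begin{remark}
For translates, $S$ is the volume of their union divided by $\vol(K)$. Thus, within a given region, the bound in {\rm (a)} is absolute in the sense of \cite{CAZ}: it does not depend on the number of sets.
\end{remark}

\begin{theorem}\label{lower}
Let $d\ge2$. There is $c_d>0$ such that, for all large $N$, the family of unit hyper-spheres with centers in $\{z\in N^{-1}\mathbb{Z}^d:|z|\le3\}$ satisfies
\[
\boxed{\ \CN\ge S\left(N+c_d\,N^{\frac12-\frac1{2d}}(\ln N)^{-3/4}\right).\ }
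\]
\end{theorem}

The family in Theorem \ref{lower} has to vary with $N$, as the following consequence of Theorem \ref{finite} shows.

\begin{corollary}\label{cor}
Every fixed finite family of hyper-spheres, with arbitrary centers and radii, has $\CN=NS+O(1)$. The same holds for positive homothets of any Tur\'an body.
\end{corollary}

\subsection{Observations about the results}

Translates display at least three kinds of behavior. If $K$ tiles with a lattice, as a box does, the waste is zero: take $N$ independent uniform shifts of the lattice, each of which almost surely meets each set in one point. For an ellipsoid, the worst waste per unit of $S$ is $N^{1/2-1/(2d)+o(1)}$, which is $N^{1/4+o(1)}$ in the plane. For a body with no center of symmetry, such as a simplex, it is at least of order $\sqrt N$. Indeed, $K'=(K-K)/2$ then has larger volume than $K$ by the Brunn--Minkowski theorem, so $f=\one_{K'}*\one_{K'}$ violates (\ref{turan}). The recent preprint \cite{new} reports that symmetric bodies can also fail (\ref{turan}). We do not use that result.

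The term $\kappa\sqrt N$ comes from sets of equal volume, since $\kappa=0$ when every $I(A)$ is a singleton. For a small example, take three disjoint cells of equal volume and the three unions of two of them. Then $\kappa$ is the minimum of $\frac12\E[|a+b|+|b+c|+|c+a|]$ over couplings of three $\mathcal N(0,1/4)$ variables. This is at least $\E|a|$, with equality for $a=-b=c$. Hence $\CN=3N/2+\sqrt{N/(2\pi)}+O(1)$.

Every row is an exact independent sample, so confidence statements for single sets, and union bounds over them, need no change. On the other hand, our schemes require the family to be known in advance. We count experiments only, and not the work of generating the points.

\section{Proof of Main Theorems}

We prove Theorem \ref{finite} first, then relate its criterion to (\ref{turan}), and then construct the scheme of Theorem \ref{main}(a). Theorem \ref{lower} is proved in Section \ref{sec:lower}.

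\subsection{Finite families}

\begin{lemma}\label{local}
For every scheme and every measurable set $D$,
\[
N\int_Ds\ \le\ \E|H\cap D|\ \le\ N\int_Ds+(\E[\n]-NS).
\]
\end{lemma}

\begin{pf}
Split $D\cap\{s>0\}$ according to the first index $i$ at which the maximum defining $s$ is attained. In the $i$th part, count only the points of row $i$, which are almost surely distinct. This gives the first inequality. Applying it to the complement of $D$ gives the second.
\end{pf}

\begin{lemma}\label{clt}
Fix a probability vector $p$ with positive entries. Let $Z$ be multinomial with parameters $N,p$, and let $G$ be centered Gaussian with covariance $\mathrm{diag}(p)-pp^T$. They can be coupled so that $\E\|Z-Np-\sqrt N G\|_1$ is bounded independently of $N\ge0$.
\end{lemma}

\begin{pf}
We use induction on the length of $p$. Length one and $N=0$ are trivial. The mean central limit theorem \cite{Gol} says that a sum of independent copies of a centered variable $\xi$ is within $L^1$ Wasserstein distance $\E|\xi|^3/\E\xi^2$ of the centered Gaussian with the same variance. So we can couple $Z_1$ and $G_1$ with $\E|Z_1-Np_1-\sqrt NG_1|\le1$.

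Given this pair, let the vector $Z'$ of remaining counts be multinomial with parameters $N-Z_1$ and $p'=(p_j/(1-p_1))_{j\ge2}$. Couple it by induction with the Gaussian vector $G'$ belonging to $p'$. The conditional law of $G'$ is always the same, so $G'$ is independent of $(Z_1,G_1)$. It follows that $G=(G_1,\,-G_1p'+\sqrt{1-p_1}\,G')$ has the required law. The error in the remaining coordinates is
\begin{multline*}
\big[Z'-(N-Z_1)p'-\sqrt{N-Z_1}\,G'\big]-(Z_1-Np_1-\sqrt NG_1)\,p'\\
+\big(\sqrt{N-Z_1}-\sqrt{N(1-p_1)}\big)G'.
\end{multline*}
The first two terms are bounded in $L^1$. So is the third, since its scalar factor has mean absolute value at most $\E|Z_1-Np_1|/\sqrt{N(1-p_1)}\le1$.
\end{pf}

\noindent{\it Proof of Theorem \ref{finite}.}
We begin with the reduction to counts, as in \cite{SL}. Let $Z^i_A$ be the number of points of row $i$ in $A$. Each $Z^i$ is multinomial, and $\n\ge\sum_A\max_iZ^i_A$. Conversely, given any coupling of the $Z^i$, draw an independent list of uniform points in each atom. Let row $i$ take the first $Z^i_A$ points of each list and put them in random order. This is a scheme for which equality holds. Therefore
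\[
\CN=\min\ \E\Big[\sum_A\max_iZ^i_A\Big],
\]
the minimum being over couplings of the count vectors.

Suppose $i\in I(A)$ and $j\notin I(A)$. Then $Z^j_A-Z^i_A=x-cN$, where $c>0$ is fixed and $\E x^2\le N$ under any coupling. Since $(x-cN)_+\le x^2/(4cN)$, restricting each maximum to $I(A)$ changes the expectation by $O(1)$. Hence
\[
\CN-NS=\min\ \E\Big[\sum_A\max_{i\in I(A)}(Z^i_A-Np_A)\Big]+O(1).
\]
The conditional laws in Lemma \ref{clt} turn any coupling of the $Z^i$ into a coupling of the $G^i$, and conversely. The sum of maxima is Lipschitz for the $\ell_1$ norm, so the last minimum is $\kappa\sqrt N+O(1)$.

A maximum of centered variables has nonnegative mean, and the mean is zero only if the variables coincide almost surely. If $\kappa=0$, an optimal coupling therefore gives a common value $G_A$ to all $G^i_A$ with $i\in I(A)$. The covariance matrix of $(G_A)$ satisfies (\ref{sdp}). Conversely, let $(G_A)$ be centered Gaussian with a covariance satisfying (\ref{sdp}). For each $i$, its coordinates with $i\in I(A)$ have the joint law of the corresponding coordinates of $G^i$. Draw the other coordinates of $G^i$ from their conditional law. This coupling shows that $\kappa=0$. \hfill$\Box$

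\subsection{The role of Tur\'an's inequality}

\begin{lemma}\label{dual}
Let $\sim$ be a reflexive symmetric relation on a finite set, and let numbers $p_A>0$ be given. A positive semidefinite $\Gamma$ satisfying (\ref{sdp}) exists if and only if
\begin{equation}\label{Q}
\sum_{A,A'}Q_{AA'}\,p_Ap_{A'}\le\sum_AQ_{AA}\,p_A
\end{equation}
for every positive semidefinite $Q$ such that $Q_{AA'}=0$ unless $A\sim A'$.
\end{lemma}

\begin{pf}
This is the usual duality for matrix completion. Project the positive semidefinite cone onto the entries with $A\sim A'$. The image is a closed convex cone, because the diagonal entries bound all the others. Its dual cone consists of the matrices $Q$ in the statement. The bipolar theorem gives the result.
\end{pf}

\begin{lemma}\label{field}
Let $K$ be a Tur\'an body. Take finitely many disjoint measurable sets $A$ of positive volume, each contained in a translate of $K$. Put $p_A=\vol(A)/\vol(K)$, and write $A\sim A'$ if $A\cup A'$ lies in a translate of $K$. Then (\ref{sdp}) has a positive semidefinite solution.
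\end{lemma}

\begin{pf}
Given $Q$ as in Lemma \ref{dual}, set $f=\sum_{A,A'}Q_{AA'}\,\one_A*\one_{-A'}$. This function is continuous and vanishes outside $K-K$. Its Fourier transform $\sum Q_{AA'}\widehat{\one}_A\overline{\widehat{\one}_{A'}}$ is nonnegative. Moreover,
\[
f(0)=\sum_AQ_{AA}\vol(A),\qquad\int f=\sum_{A,A'}Q_{AA'}\vol(A)\vol(A').
\]
Thus (\ref{turan}) is exactly (\ref{Q}).
\end{pf}

\noindent{\it Proof of Corollary \ref{cor}.}
Group the atoms by the volume of the sets indexed by $I(A)$. Atoms in different groups are unrelated. Apply Lemma \ref{field} to each group, with the corresponding dilate of the body. The resulting block diagonal matrix satisfies (\ref{sdp}). \hfill$\Box$

\bigskip

\noindent{\it Proof of Theorem \ref{main}{\rm (b)}.}
Assume $\vol(K)=1$ and $0\in\mathrm{int}\,K$. Choose $f$ violating (\ref{turan}). After a slight rescaling, it still does so and vanishes outside $(1-\varepsilon)(K-K)$ for some $\varepsilon>0$. Let $E=[0,R]^d$. Take all translates $z+K$ that meet $E$, with $z$ in a grid so fine that every translate of $(1-\varepsilon)K$ lies in a grid translate of $K$. Any $x,y\in E$ with $f(x-y)\ne0$ then lie in a common member of the family.

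Draw independent uniform points $x_A\in A$, one in each atom, and put
\[
Q_{AA'}=f(x_A-x_{A'})\one_E(x_A)\one_E(x_{A'}).
\]
This matrix is positive semidefinite and vanishes unless $A\sim A'$. If $\kappa=0$, it satisfies (\ref{Q}). Taking expectations, and using $f\le f(0)$ for the terms with $A=A'$, we get
\[
\int_E\int_Ef(x-y)\,dx\,dy\le f(0)R^d.
\]
The left side is $R^d(\int f+o(1))$ as $R\to\infty$. Hence $\kappa>0$ for large $R$. \hfill$\Box$

\subsection{A Poisson process in every translate}

Let $K$ now be a Tur\'an body with $\vol(K)=1$ and $0\in\mathrm{int}\,K$. Constants in the rest of this section depend only on $K$. Since $\CN$ is nondecreasing in $N$, it suffices to treat large $N$. Put
\[
L=\ln N,\qquad\Delta=N^{\frac12-\frac1{2d}}L^{5/4},\qquad\alpha=\sqrt{6(d+3)},\qquad t_0=N-2\alpha\sqrt{NL}.
\]

We shall build a point process that is exactly Poisson inside each translate, yet gives nearly the same count to all translates. Lemma \ref{field} provides a Gaussian version of such a process. We convert it by Skorokhod embedding, carried out one dyadic scale at a time. Related ideas are the dyadic coupling of \cite{KMT}, the martingale embeddings of \cite{EMZ}, and Bansal's walk with frozen coordinates and semidefinite covariances \cite{Ban}.

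Call $D=z+rK$ {\it admissible} if $|r-1|\le1/N$. An {\it $\ell$-cube} is a dyadic cube of side $2^{-\ell}$. There is a constant $c_0$ with the following property. If $1/N\le2^{-\ell}\le1/(2c_0)$, then the $\ell$-cubes meeting $D$ lie in $z+K_\ell$, where
\[
K_\ell=(1+c_02^{-\ell})K,
\]
and the $\ell$-cubes contained in $D$ cover $z+(1-c_02^{-\ell})K$. In particular, $D$ contains $2^{\ell d}(1+O(2^{-\ell}))$ such cubes and meets $O(2^{\ell(d-1)})$ others. Fix $\ell_0\ge0$ with $2^{-\ell_0}\le1/(2c_0)$, so that every admissible set contains an $\ell_0$-cube.

For a point process $\Pi$ in space and time, $\Pi(D,t)$ denotes its number of points in $D\times[0,t]$.

\begin{lemma}\label{process}
Let $\Omega$ be a finite union of $\ell_0$-cubes. There are a point process $\Pi$ on $\Omega\times[0,\infty)$ and a centered Gaussian variable $\zeta$ of variance at most $N$ such that:

{\rm (i)} for every admissible $D$, the restriction of $\Pi$ to $(D\cap\Omega)\times[0,\infty)$ is a Poisson process of unit intensity;

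{\rm (ii)} the part of $\Pi$ after time $t_0$ is a Poisson process of unit intensity, independent of $\zeta$ and of the earlier part;

{\rm (iii)} for every admissible $D\subset\Omega$,
\[
\Pr\{|\Pi(D,t_0)-t_0-\zeta|>C\Delta\}\le CN^{-d-2},
\]
where $C$ does not depend on $\Omega$.
\end{lemma}

\begin{pf}
{\it Step 1: parameters.} Let $k=\lceil(d+4)\log_2N\rceil$, and call the $k$-cubes in $\Omega$ {\it cells}. Put
\[
p=1-\exp(-t_02^{-kd}),\qquad\mu_\ell=2^{(k-\ell)d}p(1-p),\qquad\sigma_\ell=\mu_\ell-\alpha\sqrt{\mu_\ell L}.
\]
Then $\frac12N2^{-\ell d}\le\mu_\ell\le N2^{-\ell d}$. Let $\ell_1$ be the largest $\ell$ with $\mu_\ell\ge\alpha^2L$. Thus $\ell_0\le\ell_1<k$ and $2^{\ell_1d}\le N$. Define durations $s_{\ell_1}=\sigma_{\ell_1}$ and
\[
s_\ell=\sigma_\ell-2^d\sigma_{\ell+1}=\alpha(2^{d/2}-1)\sqrt{\mu_\ell L},\qquad\ell_0\le\ell<\ell_1.
\]
Since $\mu_{\ell_1}<2^d\alpha^2L$, we have in all cases
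\begin{equation}\label{dur}
0\le s_\ell\le C\sqrt{NL}\,2^{-\ell d/2}.
\end{equation}

For $\ell_0\le\ell\le\ell_1$, apply Lemma \ref{field} to $K_\ell$ and the $\ell$-cubes $b\subset\Omega$, obtaining a matrix $\Gamma^\ell$. Put $q_\ell=2^{-\ell d}/\vol(K_\ell)$. Let $(\eta^\ell_b)_b$ be a Brownian motion with covariance matrix $\Gamma^\ell/q_\ell$, and let $\gamma^\ell$ be a standard scalar Brownian motion. Take all the processes $\eta^\ell,\gamma^\ell$ independent. Define
\[
\beta^\ell_b=\eta^\ell_b+\sqrt{q_\ell}\,\gamma^\ell,\qquad\zeta=\sum_{\ell=\ell_0}^{\ell_1}2^{\ell d/2}\gamma^\ell(s_\ell).
\]
By (\ref{sdp}), the processes $\beta^\ell_b$ of the $\ell$-cubes that meet any one admissible set are independent standard Brownian motions. The variance of $\zeta$ telescopes to $2^{\ell_0d}\sigma_{\ell_0}\le N$.

\medskip
{\it Step 2: construction.} Each cell $e$ carries a continuous process $Y_e$, which starts at $p$ and is frozen when it reaches $0$ or $1$. Fix an order of the cells. We run stages $\ell=\ell_1,\ell_1-1,\dots,\ell_0$, where stage $\ell$ has duration $s_\ell$. During stage $\ell$, in each $\ell$-cube $b$, the first unfrozen cell moves according to $dY_e=d\beta^\ell_b$, and the other cells of $b$ stand still. When this cell freezes, the next unfrozen one, if any, takes over. In a final stage, every unfrozen cell follows its own independent Brownian motion until it freezes. The $Y_e$ are bounded continuous martingales in a common filtration.

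For each cell with $Y_e(\infty)=1$, place in $e\times[0,t_0]$ an independent Poisson process of unit intensity conditioned to be nonempty. Leave the other sets $e\times[0,t_0]$ empty. On $\Omega\times(t_0,\infty)$ place an independent Poisson process of unit intensity. This defines $\Pi$, and (ii) holds.

\medskip
{\it Step 3: the law in an admissible set.} Let $e\ne e'$ be cells meeting the same admissible set. In stage $\ell$, either they lie in the same $\ell$-cube and never move together, or they follow independent Brownian motions. The latter is also true in the final stage. Hence $\langle Y_e,Y_{e'}\rangle=0$.

Knight's theorem \cite[Chapter V, \S1]{RY} states that finitely many pairwise orthogonal continuous martingales are independent Brownian motions run at their respective quadratic variations, possibly on an enlarged probability space. So, for the cells meeting one admissible set, $Y_e=p+w_e(\langle Y_e\rangle)$ with independent standard Brownian motions $w_e$. By the freezing rule, $T_e=\langle Y_e\rangle_\infty$ is the exit time of $p+w_e$ from $(0,1)$. The pairs $(Y_e(\infty),T_e)$ of these cells are therefore independent and identically distributed, and $Y_e(\infty)$ is Bernoulli with parameter $p$. This proves (i).

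\medskip
{\it Step 4: cubes rarely run out of cells.} We have $\E T_e=p(1-p)$. The mean exit time from $(0,1)$ is at most $1$ from any starting point, so the Markov property gives $\E T_e^r\le r!\,\E T_e$ for all integers $r\ge1$. For an $\ell$-cube $b$ with $\ell_0\le\ell\le\ell_1$, let $T(b)=\sum_{e\subset b}T_e$. The terms are independent, because $b$ fits in a translate of $K$. As $\alpha\sqrt{\mu_\ell L}\le\mu_\ell$, Bernstein's inequality gives
\begin{equation}\label{time}
\Pr\{|T(b)-\mu_\ell|\ge\alpha\sqrt{\mu_\ell L}\}\le2e^{-\alpha^2L/6}=2N^{-d-3}.
\end{equation}

Fix an admissible $D\subset\Omega$. Consider the $O(N)$ cubes of levels $\ell_0,\dots,\ell_1$ that lie in $\ell_0$-cubes meeting $D$. Let $\mathcal G$ be the event that the deviation in (\ref{time}) occurs for none of them. Then $\Pr(\mathcal G^c)\le CN^{-d-2}$.

Call $\sum_{e\subset b}\langle Y_e\rangle$ the clock of $b$. We claim that on $\mathcal G$, each of these $\ell$-cubes has a moving cell throughout stage $\ell$, and its clock ends the stage at $\sigma_\ell$. By induction on the stages, the clock begins the stage at $\sigma_\ell-s_\ell$. It advances at unit rate until all cells of $b$ are frozen. That happens only when it reads $T(b)>\sigma_\ell$, so the claim follows.

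\medskip
{\it Step 5: the count in $D$.} Let $\mathcal E$ be the set of cells contained in $D$. Let $\mathcal E_\ell\subset\mathcal E$ consist of those whose $\ell$-cube is not contained in $D$. Define a continuous martingale $R$, starting at zero, by
\begin{equation}\label{R}
dR=\Big(\sum_{b\subset D}d\beta^\ell_b-2^{\ell d/2}d\gamma^\ell\Big)+\sum_{e\in\mathcal E_\ell}dY_e
\end{equation}
during stage $\ell$, and by $dR=\sum_{e\in\mathcal E}dY_e$ during the final stage. By Step 4,
\[
R_\infty=\sum_{e\in\mathcal E}(Y_e(\infty)-p)-\zeta\qquad\text{on }\mathcal G.
\]

Let $n_\ell$ be the number of $\ell$-cubes in $D$. The first term of (\ref{R}) has quadratic variation rate
\[
n_\ell(1-n_\ell q_\ell)+\big(n_\ell\sqrt{q_\ell}-2^{\ell d/2}\big)^2\le C2^{\ell(d-1)},
\]
because $n_\ell2^{-\ell d}$ and $q_\ell2^{\ell d}$ are both $1+O(2^{-\ell})$. The second term obeys the same bound: its summands are orthogonal, and at most one of them moves in each of the $O(2^{\ell(d-1)})$ cubes involved. On $\mathcal G$, the final stage contributes at most $\sum_b(T(b)-\sigma_{\ell_0})\le C\sqrt{NL}$, the sum being over the $\ell_0$-cubes meeting $D$. From (\ref{dur}), $d\ge2$ and $2^{\ell_1d}\le N$, we obtain on $\mathcal G$
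\[
\langle R\rangle_\infty\le C\sqrt{NL}\sum_{\ell=\ell_0}^{\ell_1}2^{\ell(d/2-1)}\le CN^{1-1/d}L^{3/2}=C\Delta^2/L.
\]
The exponential inequality $\Pr\{|R_\infty|\ge x,\ \langle R\rangle_\infty\le y\}\le2e^{-x^2/(2y)}$ now shows that $\mathcal G$ holds and $|R_\infty|\le C\Delta$, except with probability $CN^{-d-2}$.

Finally, $p|\mathcal E|=t_0+O(1)$. Also $\Pi(D,t_0)=\sum_{e\in\mathcal E}Y_e(\infty)$ unless, by time $t_0$, some cell of $\mathcal E$ has two points or the rest of $D$ has a point. By (i), this has probability $O(N^22^{-k})=O(N^{-d-2})$. This proves (iii).
\end{pf}

\noindent{\it Proof of Theorem \ref{main}{\rm (a)}.}
Let $U$ be the union of the translates $\B_i$, so that $S=\vol(U)$. Apply Lemma \ref{process} with $\Omega$ containing every admissible set that meets $U$. Row $i$ takes the locations of the first $N$ points of $\Pi$ in $\B_i$. By (i), this is a scheme. Let $\tau_i$ be the time of the last of these points.

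We first locate the times $\tau_i$. Put $t_\pm=N-\zeta\pm C_1\Delta$, with $C_1$ to be chosen. Except with probability $O(N^{-d-2})$, we have $|\zeta|\le\alpha\sqrt{NL}$, and then $0\le t_\pm-t_0\le4\alpha\sqrt{NL}$ for large $N$. Let $D\subset\Omega$ be admissible. Given such a value of $\zeta$, the number of points in $D\times(t_0,t_\pm]$ is Poisson by (ii). It differs from $t_\pm-t_0$ by at most $CN^{1/4}L^{3/4}\le C\Delta$, except with probability $O(N^{-d-2})$. Together with (iii), this shows that for a sufficiently large constant $C_1$,
\[
\Pi(D,t_-)<N\le\Pi(D,t_+)
\]
except with probability $O(N^{-d-2})$.

Fix an $\ell_0$-cube $b$ that meets $U$. Each translate of $K$ lies between $z+(1-1/N)K$ and $z+(1+1/N)K$ for some $z$ in a grid of mesh $c/N$. Only $O(N^d)$ of these admissible sets are needed for the $\B_i$ that meet $b$. Hence there is an event $\mathcal F_b$, of probability $1-O(N^{-2})$, on which
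\[
t_0\le t_-<\tau_i\le t_+\qquad\text{for all $i$ such that }\B_i\cap b\ne\emptyset.
\]

Let $U_i=\B_i\setminus\bigcup_{j<i}\B_j$. The expected number of points of row $i$ in $U_i$ is $N\vol(U_i)$, and these numbers sum to $NS$. Every other experiment comes from a point $(x,t)$ of $\Pi$ such that $x\in U_i\cap\B_j$ and $\tau_i<t\le\tau_j$ for some $i,j$. On $\mathcal F_b$, those with $x\in b$ lie in $b\times(t_-,t_+]$. By (ii), they contribute at most $2C_1\Delta$ to the expected cost.

It remains to bound the contribution of $\mathcal F_b^c$. Only $O(1)$ different $\ell_0$-cubes are contained in the sets $\B_i$ that meet $b$, and each such set contains one. Let $\bar\tau$ be the largest of the $N$th arrival times in these cubes. Then $|H\cap b|\le\Pi(b,\bar\tau)$. The arrivals in each cube form a Poisson process, so $\Pr\{\bar\tau\ge jN\}\le Ce^{-cj}$. The Cauchy--Schwarz inequality gives
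\[
\E\,\Pi(b,\bar\tau)^2\le\sum_{j\ge0}\big(\E\,\Pi(b,(j+1)N)^4\big)^{1/2}\Pr\{\bar\tau\ge jN\}^{1/2}\le CN^2.
\]
By the same inequality, $\mathcal F_b^c$ contributes $O(1)$.

Every $\ell_0$-cube meeting $U$ is within a bounded distance of one contained in $U$. There are therefore at most $CS$ such cubes, and summing over them gives $\E[\n]\le NS+CS\Delta$. \hfill$\Box$

\section{Optimality for Hyper-Spheres}\label{sec:lower}

We now prove Theorem \ref{lower}. As in Roth's method in discrepancy theory \cite{Roth}, we integrate the excess count against a test function adapted to the points. Our function is a sum of thin spherical waves centered at the points of one row. Averaging a wave over unit hyper-spheres focuses it back onto its center. The independence of the row prevents any comparable concentration outside the hyper-sphere from which the row is drawn.

Let $B$ be the unit hyper-sphere centered at the origin, and let $L=\ln N$. Constants depend only on $d$. Fix a smooth function $u$ supported in $B$ which is orthogonal to all polynomials of degree less than $3d$ and satisfies $\int|x|u(x)\,dx=-1$. It exists because $|x|$ is not a polynomial. For small $h>0$ put
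\[
u_h(x)=h^{-d}u(x/h),\qquad\varphi=\one_B*u_h,\qquad g=\one_B*\varphi.
\]
Since $\int u=0$, the function $\varphi$ has integral zero and is supported in the shell $\big||x|-1\big|\le h$. It is bounded by a constant.

\begin{lemma}\label{kernel}
For small $h$ we have $g(0)\ge ch$, and
\[
\sup_{|z|\ge1/2}|g(z)|\le Ch^{(d+1)/2},\qquad\int_{|z|\ge1/2}g(z)^2dz\le Ch^{d+2}.
\]
\end{lemma}

\begin{pf}
Write $g=V*u_h$ with $V=\one_B*\one_B$. If $\omega$ is the volume of the unit ball of $\R^{d-1}$, then
\[
V(z)=2\omega\int_{|z|/2}^1(1-t^2)^{(d-1)/2}dt\qquad(|z|\le2),
\]
and $V=0$ elsewhere. Near the origin, $V(z)=V(0)-\omega|z|+O(|z|^3)$. Hence $g(0)=\omega h+O(h^3)$.

Let $|z|\ge1/2$ and $\rho=2-|z|$. If $\rho<-2h$, then $g(z)=0$. If $|\rho|\le2h$, the formula for $V$ gives $|g(z)|\le Ch^{(d+1)/2}$. If $\rho>2h$, the derivatives of $V$ of order $3d$ are $O(\rho^{(d+1)/2-3d})$ within distance $h$ of $z$. Taylor's formula and the vanishing moments of $u$ then give
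\[
|g(z)|\le Ch^{3d}\rho^{(d+1)/2-3d}\le Ch^{(d+1)/2}\,h/\rho.
\]
Both remaining assertions follow.
\end{pf}

Set $h=(\varepsilon/(NL))^{1/d}$, where $0<\varepsilon<1$ will be fixed below. Choose a nonzero smooth function $\chi$ supported in $\frac12B$, with $0\le\chi\le1$. For independent uniform points $X_1,\dots,X_N$ of $B$, define
\[
f(\theta)=\sum_j\chi(X_j)\varphi(\theta-X_j),\qquad F(x)=(f*\one_B)(x)=\sum_j\chi(X_j)g(x-X_j).
\]
The vanishing moments give $\|\chi*u_h\|_\infty\le Ch^{3d}\le CN^{-3}$. Therefore each summand of $f$ and of $F$ has mean $O(N^{-3})$, uniformly in $\theta$ and $x$.

\begin{lemma}\label{test}
For fixed $\varepsilon$ and large $N$, with probability at least $1-N^{-3}$,
\begin{equation}\label{good}
\|f\|_\infty\le C\sqrt{NhL},\qquad\sup_{|x|>1}|F(x)|\le C\sqrt\varepsilon\,h,
\end{equation}
where $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{pf}
The summands of $f(\theta)$ are bounded by $C$ and have variance at most $Ch$. For $|x|>1$, Lemma \ref{kernel} shows that those of $F(x)$ are bounded by $Ch^{(d+1)/2}$ and have variance at most $Ch^{d+2}$. Both functions vanish outside $3B$ and have Lipschitz constant at most $CN/h\le N^2$. Apply Bernstein's inequality on nets of mesh $N^{-4}$ in $3B$ and in $3B\setminus B$. With the stated probability, the two suprema are at most
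\[
C\big(\sqrt{NhL}+L\big)\qquad\text{and}\qquad Ch\big(\sqrt{Nh^dL}+h^{(d-1)/2}L\big).
\]
Here $Nh^dL=\varepsilon$. Since $d\ge2$, the second term in each bound is smaller than the first for large $N$.
\end{pf}

\noindent{\it Proof of Theorem \ref{lower}.}
Take any scheme for the stated family, and put $W=\E[\n]-NS$. We have $1\le S\le4^d$, and we may assume $W\le N$. Form $f$ and $F$ from the row belonging to $B$. Let $\mathcal G$ be the event (\ref{good}). Since $\int f=0$,
\begin{equation}\label{id}
\sum_{x\in H}F(x)=\int f(\theta)\big(|H\cap(B+\theta)|-N\big)\,d\theta.
\end{equation}

The function $f$ vanishes outside $2B$. For $\theta\in2B$, let $\theta'$ be the nearest center in the family. The variable $|H\cap(B+\theta')|-N$ is nonnegative, and its mean is at most $W$ by Lemma \ref{local}. The symmetric difference of $B+\theta$ and $B+\theta'$ has volume $O(1/N)$. By the same lemma, it contains on average at most $W+C$ points of $H$. Hence (\ref{id}) gives
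\begin{equation}\label{up}
\E\Big[\one_{\mathcal G}\sum_{x\in H}F(x)\Big]\le C(W+1)\sqrt{NhL}.
\end{equation}

For a lower bound, divide $H$ into three parts. The row $X_1,\dots,X_N$ contributes
\[
\E\sum_jF(X_j)=Ng(0)\,\E\chi(X_1)+O(N^2\cdot N^{-3})\ge cNh.
\]
This sum is always $O(N^2)$, so restricting to $\mathcal G$ changes its mean by $O(1/N)$. The other points of $H\cap B$ number at most $W$ on average, and on $\mathcal G$ each has $|F|\le\vol(B)\|f\|_\infty\le C\sqrt{NhL}$. The points outside $B$ number at most $CN$ on average, and on $\mathcal G$ each has $|F|\le C\sqrt\varepsilon\,h$. Comparison with (\ref{up}) yields
\[
(c-C\sqrt\varepsilon)Nh\le C(W+1)\sqrt{NhL}.
\]
Fix $\varepsilon$ so small that $C\sqrt\varepsilon\le c/2$. Then
\[
W+1\ge c'\sqrt{Nh/L}=c''N^{\frac12-\frac1{2d}}L^{-\frac12-\frac1{2d}}.
\]
Since $d\ge2$ and $S\le4^d$, the theorem follows. \hfill$\Box$

\section{Conclusions}

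For a fixed finite family of sets, the waste of optimal sample reuse is either bounded or of order $\sqrt N$, and a semidefinite completion problem decides which. For translates of a convex body, Tur\'an's inequality is necessary and sufficient for a waste of $o(\sqrt N)$ per unit of $S$, uniformly in the number of sets. For congruent hyper-spheres in dimension $d\ge2$, the worst waste per unit of $S$ is $N^{1/2-1/(2d)}$ up to logarithmic factors.

We have not determined those factors, nor the exact exponent for Tur\'an bodies other than ellipsoids and lattice tiles. For hyper-spheres of unequal radii, our bound holds for each fixed family and is not claimed to be uniform in the number of sets.

\end{document}
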